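# Ball's polyconvexity criterion for incompressible isotropic materials – equivalence with the improved criterion and sharp distance from necessity

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work determines how much is lost when a finite-valued, frame-indifferent, isotropic polyconvex energy of an incompressible material in three dimensions is modeled by Ball's criterion in the principal stretches, or by its recent improvement due to Geuken et al. Under incompressibility, both criteria are shown to define the same class, namely the convex non-decreasing functions of four explicit inputs. For every such polyconvex energy $\Psi$ and every stretch range $[1/\Lambda,\Lambda]$, $1<\Lambda\le\infty$, this class contains an energy $\Psi_{\rm B}$ satisfying

$$\Psi(\boldsymbol U^{\vartheta})\le\Psi_{\rm B}(\boldsymbol U)\le\Psi(\boldsymbol U),\qquad \vartheta=\tfrac14\big(1+\Lambda^{-1/2}\big),$$

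for all isochoric stretch tensors $\boldsymbol U$ in that range. Explicit energies show that the exponent is optimal for every $\Lambda$ and cannot be replaced by a constant factor in the energy. For compressible materials, the improved criterion is strictly more general than the original one, and no analogous bound is obtained by reducing the isochoric strain.

## 1 Introduction

Ball's criterion [1] is the classical tool for constructing isotropic polyconvex energies. It asks for a convex function of the principal stretches and their products that is monotone and has two independent permutation symmetries. Conditions of this type underlie analytical models [9] as well as neural network models [6, 7, 8]. The criterion is not necessary, as shown by Mielke [3]. An exact characterization in terms of signed singular values was given by Wiedemann and Peter [4].

Geuken et al. [2] recently relaxed Ball's symmetry requirement and built neural networks on the resulting improved criterion (Ball NNs and inc-Ball NNs). In their incompressible examples, these networks fit classical rubber models and Treloar's data, but fail for an energy due to Mielke. This raises two questions. Does the improved criterion admit more energies than the original one? How far can a polyconvex energy be from all energies that it admits?

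The closest results on the second question are obstructions. Wollner et al. [6] showed that Ball's criterion implies convexity in the logarithmic strain for incompressible materials. Schneider [5] used Jensen-type inequalities to obtain positive error bounds for particular target energies and several architectures, including that of [8]. To the author's knowledge, neither a sharp bound valid for all polyconvex energies nor a comparison of the two classes has been available.

For finite-valued energies in three dimensions, the following is proven:

- In the incompressible case, the original and the improved criterion are equivalent, and four inputs suffice for both (Theorem 2).
- On the stretch range $[1/\Lambda,\Lambda]$, every incompressible isotropic polyconvex energy has a minorant satisfying Ball's criterion that lags behind it by at most the factor $4/(1+\Lambda^{-1/2})$ in logarithmic strain (Theorem 4).
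- This factor is optimal for every $\Lambda$ (Theorem 8). It equals $4$ for unrestricted stretches and tends to $2$, rather than $1$, for small strains. No comparison by a factor in the energy holds (Proposition 9).
- In the compressible case, the two criteria differ, and no reduction of the isochoric strain yields a corresponding bound (Propositions 3 and 10).

Section 2 recalls the criteria and Section 3 compares them. The approximation theorem is proven in Section 4. Section 5 contains the examples showing its optimality. An elementary inequality is deferred to Appendix A.

## 2 Criteria for frame-indifferent, isotropic polyconvex energies

### 2.1 Polyconvexity and signed singular values

Throughout, an *energy* is a finite-valued, frame-indifferent and isotropic function $\Psi(\boldsymbol F)$. It is defined for $J=\det\boldsymbol F>0$ in the compressible case and for $J=1$ in the incompressible case. It is identified with a symmetric function $\Psi(\boldsymbol\lambda)$ of the principal stretches.

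The energy is polyconvex if $\Psi(\boldsymbol F)=\widehat\Psi(\boldsymbol F,\operatorname{cof}\boldsymbol F,J)$ for a convex, lower semicontinuous function $\widehat\Psi$ with values in $\mathbb R_\infty=\mathbb R\cup\{\infty\}$. Here and below, the determinant is omitted as an argument in the incompressible case.

For $\boldsymbol\nu\in\mathbb R^3$, let $\check{\boldsymbol\nu}=(\nu_2\nu_3,\nu_1\nu_3,\nu_1\nu_2)$. Let $\mathcal E=\{\boldsymbol\epsilon\in\{-1,1\}^3:\epsilon_1\epsilon_2\epsilon_3=1\}$, and let $\Pi_3$ be the group generated by these sign changes and the permutations. The following result is used to verify polyconvexity of the examples.

**Theorem 1 (Singular value polyconvexity, [4] and [2, Corollary 2]).** *A $\Pi_3$-invariant function of the signed singular values $\boldsymbol\nu$ defines a polyconvex function of $\boldsymbol F$ if and only if it is a convex, lower semicontinuous function of $(\boldsymbol\nu,\check{\boldsymbol\nu},\nu_1\nu_2\nu_3)$. Under the constraint $\nu_1\nu_2\nu_3=1$, the same holds with the arguments $(\boldsymbol\nu,\check{\boldsymbol\nu})$.*

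### 2.2 Sufficient criteria based on principal stretches

Both of the following conditions on an energy imply polyconvexity.

**(I) Improved criterion** [2, Theorem 3 and Corollary 5]. One has $\Psi(\boldsymbol\lambda)=g(\boldsymbol\lambda,\check{\boldsymbol\lambda},J)$, where $g$ is $\mathbb R_\infty$-valued, convex, lower semicontinuous and non-decreasing in its first six arguments.

**(O) Original criterion** [1], cf. [2, Theorem 4]. In addition, $g$ is finite and invariant under *independent* permutations of its first three and its next three arguments.

Every Ball NN and inc-Ball NN of [2] satisfies (I), whatever its width and depth.

The incompressible states and their bounded ranges are denoted by

$$\mathcal D=\{\boldsymbol\lambda\in(0,\infty)^3:\lambda_1\lambda_2\lambda_3=1\},\qquad \mathcal D_\Lambda=\mathcal D\cap[1/\Lambda,\Lambda]^3,\qquad \mathcal D_\infty=\mathcal D .$$

Powers are taken componentwise, so $\check{\boldsymbol\lambda}=\boldsymbol\lambda^{-1}$ on $\mathcal D$. After ordering the stretches as $\lambda_1\ge\lambda_2\ge\lambda_3$, define

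$$P=\lambda_1,\qquad Q=\lambda_3^{-1},\qquad \boldsymbol\xi(\boldsymbol\lambda)=\big(\lambda_1,\ \lambda_1+\lambda_2,\ \lambda_3^{-1},\ \lambda_3^{-1}+\lambda_2^{-1}\big).\tag{1}$$

Thus $\boldsymbol\lambda=(P,Q/P,1/Q)$ with $P\geq1$ and $\sqrt P\le Q\le P^2$.

## 3 Comparison of the original and the improved criterion

### 3.1 The incompressible case

Let $\tau^\pm=\max(\pm\tau,0)$.

**Theorem 2 (Equivalence of the criteria under incompressibility).** *For an incompressible energy $\Psi$, the following are equivalent.*

*(a) $\Psi$ satisfies (I).*

*(b) $\Psi$ satisfies (O).*

*(c) $\Psi=f\circ\boldsymbol\xi$ for a convex, non-decreasing function $f\colon\mathbb R^4\to\mathbb R$.*

*(d) For every $\boldsymbol\mu\in\mathcal D$ there is $\boldsymbol\tau\in\mathbb R^3$ such that*

$$\Psi(\boldsymbol\lambda)\ge\Psi(\boldsymbol\mu)+\sum_{i=1}^3\Big[\tau_i^+\Big(\frac{\lambda_i}{\mu_i}-1\Big)+\tau_i^-\Big(\frac{\mu_i}{\lambda_i}-1\Big)\Big]\qquad\forall\,\boldsymbol\lambda\in\mathcal D.\tag{2}$$

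*Proof.* The largest entry of a vector and the sum of its two largest entries are convex, non-decreasing and symmetric functions. Hence (c) implies (b), which implies (a). The right-hand side of (2) is affine in $(\boldsymbol\lambda,\check{\boldsymbol\lambda})$ with non-negative coefficients. Taking the supremum over $\boldsymbol\mu$ shows that (d) implies (a).

Now assume (a). For $\boldsymbol\lambda=(t,1,1/t)$, the mean of the six simultaneous permutations of $(\boldsymbol\lambda,\check{\boldsymbol\lambda})$ has all entries at least $t/3$, and $g\le\Psi(\boldsymbol\lambda)$ there. By monotonicity, $g$ is finite on $(0,\infty)^6$. After averaging, $g$ may be assumed invariant under simultaneous permutations.

Fix $\boldsymbol\mu\in\mathcal D$. By symmetry, it suffices to consider $\mu_1\ge\mu_2\ge\mu_3$. Choose a subgradient $(\boldsymbol a,\boldsymbol b)$ of $g$ at $(\boldsymbol\mu,\boldsymbol\mu^{-1})$. Its entries are non-negative. Averaging over the permutations fixing $\boldsymbol\mu$ ensures $(a_i,b_i)=(a_j,b_j)$ whenever $\mu_i=\mu_j$. Put

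$$\tau_i=a_i\mu_i-b_i/\mu_i,\qquad r_i=\lambda_i/\mu_i .$$

Since $r+r^{-1}\ge2$, the subgradient inequality gives

$$
\begin{aligned}
\Psi(\boldsymbol\lambda)-\Psi(\boldsymbol\mu)&\ge\sum_i\Big[a_i\mu_i(r_i-1)+\frac{b_i}{\mu_i}(r_i^{-1}-1)\Big]\\
&\ge\sum_i\max\big\{\tau_i(r_i-1),\ \tau_i(1-r_i^{-1})\big\}.
\end{aligned}\tag{3}
$$

This proves (d).

Next, let $\boldsymbol\lambda$ arise from $\boldsymbol\mu$ by exchanging the entries $i$ and $j$. The left-hand side of (3) then vanishes. Selecting the first term in every maximum, and then the second, yields

$$(\mu_i-\mu_j)\Big(\frac{\tau_i}{\mu_i}-\frac{\tau_j}{\mu_j}\Big)\ge0,\qquad(\mu_i-\mu_j)(\tau_i\mu_i-\tau_j\mu_j)\ge0 .$$

Thus both $\tau_i/\mu_i$ and $\tau_i\mu_i$ are non-increasing in $i$. If $\tau_1\ge0\ge\tau_3$, the coefficients $a_i'=\tau_i^+/\mu_i$ of $\lambda_i$ and $b_i'=\tau_i^-\mu_i$ of $\lambda_i^{-1}$ in (2) therefore satisfy

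$$a_1'\ge a_2'\ge a_3'=0,\qquad 0=b_1'\le b_2'\le b_3' .\tag{4}$$

The two remaining cases are reduced to (4) by shifting $\boldsymbol\tau$.

- If $\tau_3>0$, all $\tau_i$ are positive. Replace them by $\tau_i-\tau_3$. The sequence $(\tau_i-\tau_3)/\mu_i$ is non-increasing and ends at zero. Inequality (2) is preserved because $r_1r_2r_3=1$ implies $\sum_i(r_i-1)\ge0$.
- If $\tau_1<0$, all $\tau_i$ are negative. Replace them by $\tau_i-\tau_1$. The sequence $(\tau_i-\tau_1)\mu_i$ is non-increasing and starts at zero. Inequality (2) is preserved because $\sum_i(r_i^{-1}-1)\ge0$.

For ordered $\boldsymbol\lambda$, the right-hand side of (2) is now a constant plus

$$(a_1'-a_2')\,\xi_1+a_2'\,\xi_2+(b_3'-b_2')\,\xi_3+b_2'\,\xi_4 .$$

Let $f$ be the supremum of these affine functions over $\boldsymbol\mu$. It is convex and non-decreasing, and $f\circ\boldsymbol\xi=\Psi$. It is finite because every entry of $\boldsymbol\xi(t,1,1/t)$ tends to infinity with $t$. This proves (c). ∎

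Incompressible energies with these properties are called *Ball energies* below.

**Remark 1.** If $\Psi$ is differentiable at $\boldsymbol\mu$, the $\tau_i$ in (2) must be the principal Cauchy stresses for some pressure. Hence (d) tests Ball's criterion with one unknown scalar per state. By (c), a single evaluation of a function of four inputs represents every inc-Ball NN, which uses six evaluations with six inputs each.

### 3.2 The compressible case

Without the constraint, the improvement of [2] does enlarge the class.

**Proposition 3 (Strict inclusion for compressible materials).** *The energy $\Psi(\boldsymbol\lambda)=\max_i(\lambda_i+\check\lambda_i)$ satisfies (I). Every energy satisfying (O) differs from it by at least $1/40$ at one of the states*

$$\boldsymbol\lambda^{(0)}=(2,\tfrac12,\tfrac12),\qquad\boldsymbol\lambda^{(1)}=(3,1,\tfrac3{10}),\qquad\boldsymbol\lambda^{(2)}=(1,1,\tfrac1{10}).$$

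*Proof.* The first claim is immediate. Let $g$ be as in (O). The mean of its arguments at the last two states is $(2,1,\frac15;\frac15,\frac12,2;\frac12)$. Monotonicity, followed by convexity and the independent symmetries, gives

$$g\big(2,\tfrac12,\tfrac12;\tfrac14,1,1;\tfrac12\big)\le g\big(2,\tfrac35,\tfrac35;\tfrac12,\tfrac{11}{10},\tfrac{11}{10};\tfrac12\big)\le g\big(2,1,\tfrac15;\tfrac15,\tfrac12,2;\tfrac12\big).$$

The associated energy at $\boldsymbol\lambda^{(0)}$ is therefore at most the mean of its values at $\boldsymbol\lambda^{(1)}$ and $\boldsymbol\lambda^{(2)}$. The three values of $\Psi$ are $9/4$, $33/10$ and $11/10$. They violate this inequality by $1/20$. ∎

## 4 Approximation theorem for Ball energies under incompressibility

For $1<\Lambda\le\infty$, define

$$\vartheta_\Lambda=\tfrac14\big(1+\Lambda^{-1/2}\big).$$

**Theorem 4 (Ball's criterion is necessary up to a power of the stretches).** *Let $\Psi$ be an incompressible polyconvex energy and $1<\Lambda\le\infty$. Then there is a Ball energy $\Psi_{\rm B}$ such that*

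$$\Psi(\boldsymbol\lambda^{\vartheta_\Lambda})\le\Psi_{\rm B}(\boldsymbol\lambda)\le\Psi(\boldsymbol\lambda)\qquad\forall\,\boldsymbol\lambda\in\mathcal D_\Lambda.\tag{5}$$

Three lemmas prepare the proof. The first compares $\Psi$ with its values in simple shear. The second separates the shear in $\boldsymbol F$ from the shear in $\operatorname{cof}\boldsymbol F$. The third turns the resulting lower bounds into affine functions of $\boldsymbol\xi$.

Let $w(\gamma)=\Psi(\boldsymbol I+\gamma\,\boldsymbol e_1\otimes\boldsymbol e_3)$. This function is convex and even, and $w(t-1/t)=\Psi(t,1,1/t)$. The first lemma is a standard consequence of rank-one convexity, cf. [10].

**Lemma 5 (Comparison with simple shear).** *With $t=\min(P,Q)$ and $T=\max(P,Q)$, one has*

$$w(t-1/t)\le\Psi(\boldsymbol\lambda)\le w(T-1/T).$$

*Proof.* For $c>0$, the matrix $\operatorname{diag}(c,c,c^{-2})+h\,\boldsymbol e_1\otimes\boldsymbol e_2$ and its cofactor are affine in $h$. Two of its singular values have product $c^2$ and difference $|h|$. The energy is thus convex and even in $h$. Consequently, moving two stretches closer together at fixed product does not increase $\Psi$.

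If $\log\boldsymbol\mu$ majorizes $\log\boldsymbol\mu'$, finitely many such moves and permutations lead from $\boldsymbol\mu$ to $\boldsymbol\mu'$ [12, Lemma 2.B.1]. For ordered states in $\mathcal D$, majorization means $\mu_1'\le\mu_1$ and $\mu_3'\ge\mu_3$. Apply this to $(t,1,1/t)$, $\boldsymbol\lambda$ and $(T,1,1/T)$. ∎

Write $\gamma_0=t-1/t$ with $t=\min(P,Q)$, and define

$$(\gamma_1,\gamma_2)=\begin{cases}\Big(P+\dfrac QP-\dfrac1Q-1,\ \ Q-\dfrac PQ-\dfrac1P+1\Big)&\text{if }Q\le P,\\[3mm]\Big(P-\dfrac QP-\dfrac1Q+1,\ \ Q+\dfrac PQ-\dfrac1P-1\Big)&\text{if }P\le Q.\end{cases}\tag{6}$$

The next lemma uses a triangular matrix with unit diagonal and prescribed singular values. The existence of such matrices goes back to Horn [11]. Here an explicit choice is needed.

**Lemma 6 (Separation of the two shear variables).** *The function*

$$\Phi(x_1,x_2)=\widehat\Psi\big(\boldsymbol I+x_1\,\boldsymbol e_1\otimes\boldsymbol e_3,\ \boldsymbol I-x_2\,\boldsymbol e_3\otimes\boldsymbol e_1\big)$$

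*is finite and convex on $\mathbb R^2$, and $\Phi(\gamma,\gamma)=w(\gamma)$. For every $\boldsymbol\lambda\in\mathcal D$,*

$$\Phi(\gamma_1,\gamma_2)\le\Psi(\boldsymbol\lambda).$$

*Moreover, $\gamma_1\ge\gamma_2$ if $Q\le P$, and $\gamma_1\le\gamma_2$ if $P\le Q$.*

*Proof.* Convexity and the values on the diagonal follow from the definition. For $\alpha\beta=x_1-x_2$, consider

$$\boldsymbol F=\begin{pmatrix}1&\alpha&x_1\\0&1&\beta\\0&0&1\end{pmatrix},\qquad\operatorname{cof}\boldsymbol F=\begin{pmatrix}1&0&0\\-\alpha&1&0\\-x_2&-\beta&1\end{pmatrix}.\tag{7}$$

Conjugation by the rotation $\operatorname{diag}(-1,1,-1)$ reverses the signs of $\alpha$ and $\beta$ and preserves the energy. Averaging the two pairs of matrices gives $\Phi(x_1,x_2)\le\Psi(\boldsymbol F)$. In particular, $\Phi$ is finite.

Let $Q\le P$, that is, $\lambda_2\le1$. Expanding the product shows that

$$\gamma_1-\gamma_2=(\lambda_1-1)(1-\lambda_2)(1+\lambda_3)\ge0 .$$

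Take $(x_1,x_2)=(\gamma_1,\gamma_2)$ and $\alpha=\beta=\sqrt{\gamma_1-\gamma_2}$. Reversing the order of the rows of $\boldsymbol F$ produces a symmetric matrix with principal invariants

$$1+\gamma_1=\lambda_1+\lambda_2-\lambda_3,\qquad\gamma_2-1=\lambda_1\lambda_2-\lambda_1\lambda_3-\lambda_2\lambda_3,\qquad-1=-\lambda_1\lambda_2\lambda_3 .$$

Its eigenvalues are $\lambda_1,\lambda_2,-\lambda_3$. Hence $\boldsymbol F$ has the singular values $\boldsymbol\lambda$, which proves the claim in this case.

If $P\le Q$, apply the construction to $\boldsymbol\lambda^{-1}$. It gives a matrix (7) with $(x_1,x_2)=(\gamma_2,\gamma_1)$ and $\gamma_2\ge\gamma_1$. Its inverse, conjugated by $\operatorname{diag}(-1,-1,1)$, has the form (7) with $(x_1,x_2)=(\gamma_1,\gamma_2)$ and singular values $\boldsymbol\lambda$. ∎

For $\omega\in[0,1]$, let

$$n_\omega=\frac\omega2(\xi_1-1)+\frac{1-\omega}2(\xi_4-2)=\frac\omega2(P-1)+\frac{1-\omega}2\Big(Q+\frac PQ-2\Big).$$

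**Lemma 7 (Affine lower bound).** *Let $k=1+\Lambda^{-1/2}$. For every $\theta\in\mathbb R$ there is $\omega\in[0,1]$ such that*

$$\max\big\{\gamma_0,\ \theta\gamma_1+(1-\theta)\gamma_2\big\}\ge k\,n_\omega\qquad\text{on }\mathcal D_\Lambda .$$

The proof is given in Appendix A.

*Proof of Theorem 4.* Write $\vartheta=\vartheta_\Lambda=k/4$. For each $\boldsymbol\mu\in\mathcal D_\Lambda$, a non-decreasing affine function $\ell_{\boldsymbol\mu}$ on $\mathbb R^4$ is constructed such that

$$\ell_{\boldsymbol\mu}\circ\boldsymbol\xi\le\Psi\ \text{ on }\mathcal D_\Lambda,\qquad\ell_{\boldsymbol\mu}(\boldsymbol\xi(\boldsymbol\mu))\ge\Psi(\boldsymbol\mu^\vartheta).\tag{8}$$

For $\boldsymbol\mu=(1,1,1)$, the constant $w(0)$ has these properties by Lemma 5.

Suppose next that $P(\boldsymbol\mu)\ge Q(\boldsymbol\mu)$ and $P(\boldsymbol\mu)=e^{2s}$ with $s>0$. Put $\gamma=2\sinh(ks/2)$. Lemma 5 gives

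$$\Psi(\boldsymbol\mu^\vartheta)\le w(\gamma).\tag{9}$$

Choose a subgradient $(\sigma_1,\sigma_2)$ of $\Phi$ at $(\gamma,\gamma)$. Then $\sigma=\sigma_1+\sigma_2$ is a subgradient of $w$ at $\gamma>0$, so $\sigma\ge0$. If $\sigma>0$, set $\theta=\sigma_1/\sigma$. Lemmas 5–7 yield, for all $\boldsymbol\lambda\in\mathcal D_\Lambda$,

$$
\begin{aligned}
\Psi(\boldsymbol\lambda)&\ge\max\{\Phi(\gamma_0,\gamma_0),\Phi(\gamma_1,\gamma_2)\}\\
&\ge w(\gamma)+\sigma\big(\max\{\gamma_0,\theta\gamma_1+(1-\theta)\gamma_2\}-\gamma\big)\\
&\ge w(\gamma)+\sigma\big(k\,n_\omega(\boldsymbol\lambda)-\gamma\big).
\end{aligned}
$$

If $\sigma=0$, the final bound holds for any $\omega$, since $\Psi(\boldsymbol\lambda)\ge w(\gamma_0)\ge w(\gamma)$. In both cases, let $\ell_{\boldsymbol\mu}$ be the last expression, read as a function of $\boldsymbol\xi$.

The inequality of arithmetic and geometric means gives $n_\omega\ge\sqrt P-1$. Since $k\le2$,

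$$k\,n_\omega(\boldsymbol\mu)\ge k(e^s-1)\ge k\sinh s\ge2\sinh(ks/2)=\gamma .$$

Together with (9), this proves (8).

If $Q(\boldsymbol\mu)>P(\boldsymbol\mu)$, apply the same argument to $\boldsymbol\mu^{-1}$ and the energy $\boldsymbol F\mapsto\Psi(\operatorname{cof}\boldsymbol F)$. This energy is polyconvex because $\operatorname{cof}\operatorname{cof}\boldsymbol F=\boldsymbol F$, and it has the same function $w$. Inversion preserves $\mathcal D_\Lambda$ and exchanges $(\xi_1,\xi_2)$ with $(\xi_3,\xi_4)$, so (8) follows again.

Finally, $f=\sup_{\boldsymbol\mu}\ell_{\boldsymbol\mu}$ is convex and non-decreasing. For $\Lambda<\infty$, it is finite because $\gamma$, and hence $w(\gamma)$ and $\sigma$, remain bounded. For $\Lambda=\infty$, finiteness follows from monotonicity and $f(\boldsymbol\xi(t,1,1/t))\le\Psi(t,1,1/t)$ for all $t\geq1$. By Theorem 2, $\Psi_{\rm B}=f\circ\boldsymbol\xi$ is a Ball energy, and (8) gives (5). ∎

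## 5 Examples

For $u>1$, consider the incompressible energy

$$\Psi_u=\max_{\boldsymbol\epsilon\in\mathcal E}\Big(-\sum_{i=1}^3\epsilon_i\big(\check\nu_i+\nu_i/u\big)\Big).\tag{10}$$

It is polyconvex by Theorem 1. In terms of the principal stretches,

$$\Psi_u=y_1+y_2+y_3-2\min_iy_i,\qquad y_i=\frac1{\lambda_i}+\frac{\lambda_i}u .$$

The examples use the fact that a Ball energy is convex along every path on which all entries of $(\boldsymbol\lambda,\boldsymbol\lambda^{-1})$ are convex. This is an instance of the concave-curve certificate in [5, Corollary 2.2].

### 5.1 Optimality of the exponent

**Theorem 8 (Sharpness on every stretch range).** *Let $1<\Lambda\le\infty$ and $\vartheta>\vartheta_\Lambda$. Then there is $u>1$ such that no energy $\Psi_{\rm B}$ satisfying (I) obeys*

$$\Psi_u(\boldsymbol\lambda^\vartheta)\le\Psi_{\rm B}(\boldsymbol\lambda)\le\Psi_u(\boldsymbol\lambda)\qquad\forall\,\boldsymbol\lambda\in\mathcal D_\Lambda.\tag{11}$$

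*For finite $\Lambda$, one can take $u=\sqrt\Lambda$.*

*Proof.* If $\Lambda<\infty$, let $u=\sqrt\Lambda$. Otherwise, choose $u$ so large that $\vartheta>\frac14(1+1/u)$. Consider uniaxial tension, $\boldsymbol\lambda=(v^2,1/v,1/v)$ with $1\le v\le u$. On this path,

$$y_2-y_1=y_3-y_1=(v-v^{-2})(1-v/u)\ge0 .$$

Thus the energy and its derivative are

$$\varphi(v)=2v-v^{-2}+\frac{2/v-v^2}u,\qquad\varphi'(v)=2(1+v^{-3})(1-v/u).\tag{12}$$

In particular,

$$\varphi'(1)=4(1-u^{-1}),\qquad\frac{\varphi(u)-\varphi(1)}{u-1}=1-u^{-2}.$$

The functions $v^2$, $v^{-1}$, $v^{-2}$ and $v$ are convex. Hence $\Psi_{\rm B}$ is convex in $v$, and the upper bound in (11) places it below the chord of $\varphi$. The lower bound then implies, for $v>1$ close to $1$,

$$\varphi(v^\vartheta)\le\varphi(1)+(1-u^{-2})(v-1).$$

Letting $v\downarrow1$ gives $4\vartheta(1-u^{-1})\le1-u^{-2}$. This means $\vartheta\le\frac14(1+1/u)$, a contradiction. ∎

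For fixed $\vartheta$, the contradiction rests on a strict inequality between three values of $\Psi_u$. It therefore persists if the maximum in (10) is replaced by a sufficiently accurate log-sum-exp approximation, which is smooth in the stretches and polyconvex.

The same path gives an absolute error bound. For $u=2$, one has $\varphi(1)=3/2$, $\varphi(3/2)=151/72$ and $\varphi(2)=9/4$. The middle value exceeds the chord by $2/9$. Every inc-Ball NN thus has an energy error of at least $1/9$ at one of the axial stretches $1$, $9/4$ and $4$. The work done over the entire test is $3/4$.

**Remark 2.** By (12), the uniaxial Cauchy stress $\frac v2\varphi'(v)$ is positive for $1<v<u$ and tends to zero as $v\uparrow u$. Hence $\Psi_u$ violates the true-stress–true-strain monotonicity discussed in [6]. No priority is claimed for this consequence. To the author's recollection, an incompressible polyconvex counterexample to that monotonicity has also been given by Klein, Wollner and Neff.

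### 5.2 Comparison by a factor in the energy

The strain is rescaled in (5) because rescaling the energy is insufficient.

**Proposition 9 (No constant factor).** *For every $\Lambda>1$, there is an incompressible polyconvex energy $\Psi\ge0$ with $\Psi(\boldsymbol I)=0$ such that no Ball energy $\Psi_{\rm B}$ and no $c>0$ satisfy $c\,\Psi\le\Psi_{\rm B}\le\Psi$ on $\mathcal D_\Lambda$.*

*Proof.* Choose a finite $u$ with $1<u\le\sqrt\Lambda$. For small $\eta,d\ge0$, the states

$$\boldsymbol\lambda=\big(\sqrt Q\,e^{d},\ \sqrt Q\,e^{-d},\ 1/Q\big),\qquad Q=ue^\eta,$$

are ordered and belong to $\mathcal D_\Lambda$. Their logarithms are affine in $(\eta,d)$, so every Ball energy is convex in these parameters. Furthermore,

$$y_1-y_2=(\lambda_1-\lambda_2)(u^{-1}-Q^{-1})\ge0,\qquad y_3-y_2=(\lambda_2-\lambda_3)(\lambda_1-u^{-1})\ge0 .$$

It follows that

$$\Psi_u=y_3+y_1-y_2=u+u^{-2}+\eta\,h(d)+O(\eta^2),\qquad h(d)=u-u^{-2}+2u^{-1/2}\sinh d .$$

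Since $h(0)>0$, $h'(0)>0$ and $h''(0)=0$, the function $1/h$ is strictly convex near zero. Fix a small $d_1>0$ with

$$\tfrac12\big(h(0)^{-1}+h(d_1)^{-1}\big)\,h(d_1/2)>1 .$$

Consider the parameter points $(\varepsilon/h(0),0)$ and $(\varepsilon/h(d_1),d_1)$, and let $M$ be the larger of the two values of $\Psi_u$. For small $\varepsilon>0$, the value at their midpoint exceeds $M$.

The polyconvex energy $\Psi=\max(\Psi_u-M,0)$ vanishes at both points and, by Lemma 5, at the identity. At the midpoint it is positive, whereas every Ball energy below $\Psi$ is non-positive there. ∎

### 5.3 The compressible case

A compressible counterpart of (5) would reduce the isochoric strain while keeping the volume fixed. Such a bound fails for every exponent.

**Proposition 10 (No compressible counterpart).** *The energy $\Psi=\max_{\boldsymbol\epsilon\in\mathcal E}\prod_i(1-\epsilon_i\nu_i)$ is polyconvex. There is no $\vartheta\ge0$ and no energy $\Psi_{\rm B}$ satisfying (I) such that*

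$$\Psi\big(J^{1/3}(J^{-1/3}\boldsymbol\lambda)^\vartheta\big)\le\Psi_{\rm B}(\boldsymbol\lambda)\le\Psi(\boldsymbol\lambda)\qquad\forall\,\boldsymbol\lambda\in[1,4]^3 .$$

*Proof.* Polyconvexity follows from Theorem 1. On $[1,\infty)^3$, one has $\Psi=-\prod_i(\lambda_i-1)$.

Give the state $(3,3,3)$ the weight $4/23$ and each of the three permutations of $(4,1,1)$ the weight $19/69$. The mean of each $\lambda_i$ is $50/23>2$, the mean of each $\check\lambda_i$ is $93/23>4$, and the mean of $J$ is $8$. Criterion (I) and the upper bound therefore imply

$$\Psi_{\rm B}(2,2,2)\le\tfrac4{23}\Psi(3,3,3)+\tfrac{19}{23}\Psi(4,1,1)=-\tfrac{32}{23}.$$

For every $\vartheta$, the lower bound requires $\Psi_{\rm B}(2,2,2)\ge\Psi(2,2,2)=-1$. ∎

## 6 Conclusion

For finite-valued incompressible energies in three dimensions, relaxing the permutation symmetry in Ball's criterion adds no new models. The remaining restriction is monotonicity. Its worst-case cost, measured by (5), is exactly the factor $4/(1+\Lambda^{-1/2})$ in logarithmic strain. For stretches between $1/4$ and $4$, for example, this factor is $8/3$. Table 1 collects the results.

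| | Incompressible | Compressible |
|---|---|---|
| Improved versus original criterion | Equivalent | Strictly more general |
| Optimal exponent for the isochoric stretches | $\frac14(1+\Lambda^{-1/2})$ | No exponent is valid in general |

*Table 1: Expressiveness of the criteria based on principal stretches.*

The lower bounds of Section 5 apply to all networks satisfying (I), independently of size and training. Theorem 4 concerns the criterion itself and does not assert that a particular architecture attains the bound. A quantitative upper bound for compressible materials would require a different form of comparison and is not addressed here.

## Appendix A Proof of Lemma 7: Affine lower bound

Put $u=\sqrt\Lambda\in(1,\infty]$ and $z=\min(u,2)$, so that $k=1+1/u\le1+1/z\le2$. Define

$$\theta_0=\frac1{z+1},\qquad\theta_1=\frac{z+2}{2(z+1)} .$$

Then $0<\theta_0<\theta_1<1$.

**Case 1: $\theta_0\le\theta\le\theta_1$.** Choose

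$$\omega=2\Big(\theta-\frac{1-\theta}z\Big),$$

which runs from $0$ at $\theta_0$ to $1$ at $\theta_1$. It is shown that

$$D=\theta\gamma_1+(1-\theta)\gamma_2-k\,n_\omega\ge0\qquad\text{on }\mathcal D_\Lambda.\tag{13}$$

By (6), $D$ is concave in $Q\in[\sqrt P,P]$ for fixed $P$. It is also concave in $P\in[\sqrt Q,Q]$ for fixed $Q$. These segments cover $\mathcal D_\Lambda$, so only their endpoints need to be checked.

*Pure shear, $P=Q=t\ge1$.* Here $D=t-1/t-k(t-1)/2\ge0$.

*Uniaxial tension, $(P,Q)=(v^2,v)$ with $1<v\le u$.* Here $\gamma_1=v^2-1$ and $\gamma_2=1-v^{-2}$. After division by $v-1$, inequality (13) reads

$$\Big(1+\frac1v\Big)\Big(\theta v+\frac{1-\theta}v\Big)\ge k\Big[1+(v-1)\Big(\theta-\frac{1-\theta}z\Big)\Big].\tag{14}$$

For $v\ge z$, this follows from $1+1/v\ge k$ and the identity

$$\theta v+\frac{1-\theta}v=1+(v-1)\Big(\theta-\frac{1-\theta}v\Big).$$

For $v\le z$, it suffices to prove (14) with $k$ replaced by $1+1/z$. Both sides are affine in $\theta$, so it is enough to check $\theta=1$ and $\theta=\theta_0$. At $\theta=1$, the inequality reduces to $v\le z$. At $\theta=\theta_0$, it becomes

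$$v+1+\frac zv+\frac z{v^2}\ge\frac{(z+1)^2}z .$$

Equality holds at $v=z$. The left-hand side is non-increasing for $1\le v\le z\le2$, because its derivative satisfies

$$1-\frac z{v^2}-\frac{2z}{v^3}\le1-\frac1v-\frac2{v^2}=\frac{(v-2)(v+1)}{v^2}\le0 .$$

This proves (14).

*Equibiaxial tension, $(P,Q)=(v,v^2)$ with $1<v\le u$.* Here $\gamma_1=1-v^{-2}$ and $\gamma_2=v^2-1$. After division by $v-1$, inequality (13) reads

$$\Big(1+\frac1v\Big)\Big((1-\theta)v+\frac\theta v\Big)\ge\frac k2\Big[1+(1-\omega)\Big(v-\frac1v\Big)\Big].$$

Since $k\le1+1/v$, it suffices to show

$$\frac1v+\delta\Big(v-\frac1v\Big)\ge\frac12,\qquad\text{where}\quad\delta=\frac{1+\omega}2-\theta=\frac12-\frac{1-\theta}z\ge\frac12-\frac1{z+1}\ge0 .$$

This is clear for $v\le2$. If $v>2$, then $z=2$ and $\delta\ge1/6$. The left-hand side is then at least $v/6+5/(6v)\ge\sqrt5/3>1/2$.

**Case 2: $\theta<\theta_0$.** Choose $\omega=0$. If $P\le Q$, then $\gamma_1\le\gamma_2$, and the claim follows from (13) at $\theta_0$. If $Q\le P$, the function $\gamma_0-kn_0$ is concave in $Q$. It is non-negative at $Q=P$, as in Case 1. At $(P,Q)=(v^2,v)$, it equals $(v-1)(1+1/v-k)\ge0$.

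**Case 3: $\theta>\theta_1$.** Choose $\omega=1$. If $Q\le P$, then $\gamma_1\ge\gamma_2$, and the claim follows from (13) at $\theta_1$. If $P\le Q$, then $\gamma_0=P-1/P\ge P-1\ge kn_1$. ∎

## References

[1] J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.* 63 (1976), 337–403.

[2] G.-L. Geuken, P. Kurzeja, D. Wiedemann, M. Zlatić, M. Čanađija, J. Mosler. Modeling isotropic polyconvex hyperelasticity by neural networks – sufficient and necessary criteria for compressible and incompressible materials. arXiv:2603.27351.

[3] A. Mielke. Necessary and sufficient conditions for polyconvexity of isotropic functions. *J. Convex Anal.* 12 (2005), 291–314.

[4] D. Wiedemann, M. A. Peter. Characterization of polyconvex isotropic functions. arXiv:2304.08385.

[5] M. Schneider. Explicit criteria for non-expressivity in invariant-based polyconvex hyperelasticity. arXiv:2612.14419.

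[6] M. P. Wollner, D. K. Klein, H. Baaser, G. A. Holzapfel, P. Neff. Concurrent enforcement of polyconvexity and true-stress-true-strain monotonicity in incompressible isotropic hyperelasticity: application to neural network constitutive models. arXiv:2605.20031.

[7] T. Neumeier, J. Salmon. Compression of polyconvex envelopes of isotropic functions via monotonic input convex neural networks. arXiv:2607.01055.

[8] A. Buganza Tepole, A. Jadoon, M. Rausch, J. N. Fuhg. Polyconvex physics-augmented neural network constitutive models in principal stretches. arXiv:2503.00575.

[9] I.-D. Ghiba, M. P. Wollner, P. Neff. Polyconvexity for incompressible inversion-symmetric energies of Valanis-Landel type. arXiv:2609.18660.

[10] A. DeSimone, G. Dolzmann. Macroscopic response of nematic elastomers via relaxation of a class of SO(3)-invariant energies. *Arch. Ration. Mech. Anal.* 161 (2002), 181–204.

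[11] A. Horn. On the eigenvalues of a matrix with prescribed singular values. *Proc. Amer. Math. Soc.* 5 (1954), 4–7.

[12] A. W. Marshall, I. Olkin, B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
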